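# PAIRS: The Round Complexity of Federated Learning with Limited and Unreliable Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** When client uploads are pruned or lost, a federated server can fill the gaps from similar clients. We determine how far this idea can go. For smooth non-convex stochastic optimization with local steps, we characterize the minimax number of rounds for every client dissimilarity matrix and every choice of per-client packet sizes and delivery probabilities. The bounds match up to polylogarithmic factors in the rounds and in the accuracy, provided that no group of nearly identical clients makes up almost the whole population. The lower bound counts bits and covers every encoder and every interactive protocol. The upper bound is attained by PAIRS, which sends only selected coordinates, substitutes missing ones from the nearest client, and corrects the substitution using pairs of clients that are heard together. On identical links, packet loss and pruning turn out to be interchangeable. On unequal links they are not: at the same per-client throughput, loss can be slower by a power of the number of clients.

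## I. Introduction

Wireless uplinks restrict federated learning (FL) in two ways. A packet holds only part of an update, and it may never arrive. Both restrictions vary from device to device, and under non-IID data a poorly connected device cannot simply be ignored.

Mao *et al.* [1] proposed to meet both restrictions with client similarity. Their method, SAFARI, uploads sparse models and replaces a lost model by that of the most similar active client. They argue that the perfect-link rate of FedAvg survives. For general populations, however, their proof ends with an additive term $\zeta^2/2$ that is missing from the stated theorem. The underlying question therefore remains: given who resembles whom and what each link can carry, how many rounds does training need?

This paper answers it. The answer is governed by the largest change in the average gradient that can stay hidden from the server for a given time. Our contributions are as follows.

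- We give one formula for the round complexity, with matching bounds (Theorem 1). It accounts jointly for similarity, packet sizes, packet loss, gradient noise and local steps.
- We show that coordinate pruning with a corrected form of similarity-based substitution is optimal among all ways of using the uplink, up to logarithmic factors.
- We extend the upper bound to unknown, time-varying delivery probabilities, at an additive cost (Corollary 1).
- We find the throughput at which clustered clients keep the perfect-link rate (Corollary 2). We also show that throughput determines the complexity on identical links, but not in general (Corollary 3).

Section II gives the model and earlier work. Section III presents the formula and the algorithm, Section IV the theorem, and Section V its consequences. Section VI concludes. All proofs are in the Appendix.

## II. Background and Related Work

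### A. Federated Learning

The clients $\mathbb M=\{1,\dots,m\}$, $m\ge2$, hold functions $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1m\sum_if_i$. A round has three steps.

1. The server broadcasts any message, reliably and without a size limit.
2. Each client makes up to $\tau$ adaptive stochastic gradient calls at points of its choice.
3. Client $i$ sends a packet of $b_i$ bits, computed arbitrarily from all it knows. The packet arrives with probability $p_i$, independently of everything else.

Shared randomness is free. The algorithm knows the link parameters and the problem parameters of Section IV-A: smoothness $L$, initial gap $\Delta$, noise level $\sigma$ and dissimilarity matrix $\rho$.

Let $T^*(\varepsilon)$ be the fewest rounds after which, on every instance, the server can output $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$. We write
$$N=L\Delta/\varepsilon^2,\qquad c_i=p_i\min\{1,b_i/d\},$$
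and call $c_i$ the *throughput* of client $i$.

### B. Practical Issues and Related Work

**Limited Communication Resources.** MARINA [2] compresses gradient differences. Shadowheart SGD [3] treats unequal link speeds when all clients share one objective. The non-convex lower bounds of [3]–[5] restrict messages to sparsifiers whose masks ignore the data. Lower bounds for arbitrary encoders are known for mean estimation [6], [7] and for quadratic optimization [8]. Similarity between clients has been used to improve compressed mean estimation [9], [10].

**Unreliable Communications and Similarity.** Wang and Xu [11] analyze substitution by similar clients, with an error floor set by the dissimilarity of the substitutes. FedAWE [12] tolerates unknown, time-varying availability without using pairwise similarity. Tyurin [13] shows that a global similarity bound does not speed up asynchronous optimization at very high accuracy. We know of no earlier matching bounds for general $(\rho,b,p)$.

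**Borrowed Techniques.** The outer loop of our algorithm is a tree-based gradient-difference scheme, as in [14]. Our information bound extends the Fisher information argument of [7] to overlapping observations. It passes to mutual information through the log-Sobolev inequality, as in [15]. The hard function is a chain in the sense of [16]. Recursive chains appear in [17], and hiding a descent direction weakly among many components appears in [18].

### C. Motivating Applications

**Clusterable Clients.** Vehicles in one district collect similar data over similar radios. They can divide the coordinates of one update among themselves.

**Unequal Neighbors.** A wearable and a phone observe the same person, but the phone has a much better link. The phone can stand in for the wearable if the server also learns their average difference. Measuring that difference requires hearing both on the same coordinate. Pruning masks can be aligned for this purpose, whereas packet losses cannot.

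## III. Methods

### A. Core Concepts and Approach

For $U\subseteq\mathbb M$ put $\mu(U)=|U|/m$ and $B(U,t)=\{j:\rho(j,U)\le t\}$. For a function $\theta$ on $\mathbb M$ put $\theta(U)=\sum_{i\in U}\theta_i$ and $\bar\theta=\theta(\mathbb M)/m$.

**Hidden Profiles.** Fix a window of $r\ge1$ rounds. The amounts delivered in it are the independent variables $X_i=\min\{1,b_i/d\}\cdot\mathrm{Bin}(r,p_i)$. Put
$$\alpha_i=\mathbb EX_i=rc_i,\qquad\gamma_i=\min\{1,\alpha_i\},\qquad s=\sigma/\sqrt{\tau r}.$$
The *scatter* of $\theta$ on $C\subseteq\mathbb M$ is, with $0/0=0$,
$$Q_C(\theta)=\mathbb E\min_{y\in\mathbb R}\sum_{i\in C}X_i(\theta_i-y)^2=\mathbb E\sum_{\{i,j\}\subseteq C}\frac{X_iX_j}{X(C)}(\theta_i-\theta_j)^2.\tag{1}$$

A profile $\theta:\mathbb M\to[0,\delta]$ is **$(\delta,r)$-hidden** if

- (a) $|\theta_i-\theta_j|\le\rho_{ij}$ for all $i,j$;
- (b) $\sum_i\gamma_i\theta_i^2\le\max\{\delta,s\}^2$;

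and, in case $\delta>s$, also

- (c) $\alpha(B(i,\delta))<1$ whenever $\theta_i>0$;
- (d) $\sum_{C\in\mathcal F}Q_C(\theta)\le t^2$ for every $t\in[s,\delta]$ and every family $\mathcal F$ of disjoint sets of diameter at most $t$.

Think of $\theta_i$ as a shift of client $i$'s gradient in an unknown direction. By (a) the shift respects similarity. By (b) single uploads do not reveal it. By (c) no affected neighborhood delivers a whole vector. By (d) comparing nearby clients does not reveal it either.

Increasing $r$ only tightens these conditions. Define
$$R_\varepsilon(\delta)=\min\{r\ge1:\ \bar\theta\le\varepsilon\text{ for every }(\delta,r)\text{-hidden }\theta\},$$
$$\boxed{\ \Phi(\varepsilon)=\sup_{\delta\ge\varepsilon}\Big(1+\frac{L\Delta}{\delta\varepsilon}\Big)R_\varepsilon(\delta).\ }\tag{2}$$
Gradients can change by $\delta$ over a distance $\delta/L$, and training travels a distance of about $\Delta/\varepsilon$. The first factor in (2) thus counts how often scale $\delta$ must be measured again.

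**Covers.** We use the padded decomposition theorem [19], [20]. There is $\Gamma=O(\log m)$, $\Gamma\ge1$, such that for each $t>0$ some random partition of $\mathbb M$ has cells of diameter at most $t$ and keeps each ball $B(i,t/\Gamma)$ in one cell with probability at least $7/8$.

By independent draws, fix a union $\mathcal C_t$ of $O(\log m)$ such partitions in which every ball $B(i,t/\Gamma)$ lies in some cell. A cell is *light* if $\alpha(C)\le1$.

### B. The PAIRS Algorithm

PAIRS stands for Pruned Aggregation with Imputation and Relative Sampling. It works at accuracy $\varepsilon'=\varepsilon/\Lambda$. The parameter bound $A$ and the polylogarithmic factor $\Lambda$ are defined in Section IV.

> **Algorithm 1: PAIRS.** Set $x_0=0$ and $n=\lceil288N\rceil$. For $k=0,\dots,n-1$:
>
> 1. If $k=0$, let $v_i=\nabla f_i(0)$ and $H=A\varepsilon+\sqrt{2L\Delta}$. Otherwise let $2^j$ be the largest power of two dividing $k$, and let $v_i=\frac12(\nabla f_i(x_k)-\nabla f_i(x_{k-2^j}))$ and $H=2^j\varepsilon$.
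> 2. Set $r=\max_{\varepsilon'\le\delta\le H}R_{\varepsilon'}(\delta)$. Each client forms an estimate $\tilde v_i$ of $v_i$ from $\tau r$ fresh samples per point.
> 3. Obtain $\hat v$ from Algorithm 2. Set $\hat g_0=\hat v$, or $\hat g_k=\hat g_{k-2^j}+2\hat v$ if $k>0$.
> 4. Set $x_{k+1}=x_k-\frac{\varepsilon}{12L}\hat g_k/\|\hat g_k\|$, with $0/0=0$.
>
> Output a uniformly random one of $x_0,\dots,x_{n-1}$.

The aggregation weights come from a convex program. With $\min\emptyset=\infty$, let
$$a_i=\min\Big\{H,\ \max\big\{\varepsilon',\,s,\,\min\{t:\alpha(B(i,t))\ge1\}\big\}\Big\},\qquad a_i^+=\max\{a_i,s\},$$
$$\mathcal E(\theta)=\sum_i\frac{\gamma_i\theta_i^2}{(a_i^+)^2}+\sum_t\ \sum_{C\in\mathcal C_t\text{ light}}\frac{Q_C(\theta)}{t^2}.\tag{3}$$
Here $t$ runs over the powers of two in $[\max\{s,\varepsilon/A\},H]$. Let $e$ be the maximum of $\bar\theta$ over real $\theta$ subject to (a), $|\theta_i|\le a_i$ and $\mathcal E(\theta)\le1$.

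Each of these three closed convex sets has $0$ in its relative interior. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained [21, Cor. 16.4.1]. Since $\mathcal E$ is positive definite, there are $\nu,g',\eta\in\mathbb R^m$ with
$$\bar\theta=\langle\nu,\theta\rangle+\langle g',\theta\rangle+\mathcal E(\eta,\theta)\quad\text{for all }\theta,\tag{4}$$
$$\sup_{\theta\text{ obeying (a)}}\langle\nu,\theta\rangle\le e,\qquad\sum_i|g_i'|a_i\le e,\qquad\mathcal E(\eta)\le e^2.\tag{5}$$
Here $\mathcal E(\cdot,\cdot)$ is the bilinear form of $\mathcal E$. Put $g_i=\gamma_i\eta_i/(a_i^+)^2$.

Uploads take place in *sessions* of $r$ rounds. In a session, each client is given a set of coordinates. It sends those entries of $\tilde v_i$ in an independent random order known to the server, with $w=O(\log A)$ bits per entry, and repeats lost packets. In a *full* session the set is $\{1,\dots,d\}$, and $q_i$ denotes the probability that a given entry of client $i$ arrives. Let $\kappa$ be the least power of two that is at least $4w$.

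> **Algorithm 2: Aggregation with Corrected Compensation.**
>
> 1. *Substitute.* Run $O(w\log A)$ full sessions. Set each entry of $\hat v_i$ to the value sent by the nearest client in $B(i,a_i)$ that delivered it, with ties broken by index. Use $0$ if there is none or if $a_i=H$.
> 2. *Correct singly.* Run one more full session. Let $\mathcal M_i$ be the 0–1 mask of entries received from $i$, and let $Y=\sum_i(g_i/q_i)\,\mathcal M_i\odot(\tilde v_i-\hat v_i)$.
> 3. *Correct in pairs.* Run one session for each scale $t$ in (3), each partition in $\mathcal C_t$, and each power of two $\lambda\in[A^{-2},\kappa]$.
>    - Give all clients of a light cell $C$ one random coordinate set $J_C$, independently across cells. It contains each coordinate with probability $\lambda/\kappa$ and has size at most $\lceil\lambda d/\kappa\rceil$.
>    - Set $Y_{C,\lambda}=0$ unless $X(C)\in(\lambda/2,\lambda]$ in this session.
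>    - In that event, discard entries at random so that each entry of client $i$ in $J_C$ is kept with probability $X_i/\lambda$. On a coordinate kept from the set of clients $S$, put
>    $$Y_{C,\lambda}=\frac{\kappa\lambda}{X(C)}\sum_{\{i,j\}\subseteq S}(\eta_i-\eta_j)(\tilde v_i-\tilde v_j).$$
> 4. Return $\hat v=\sum_i(g_i+g_i')\hat v_i+Y+\sum_{t,C,\lambda}Y_{C,\lambda}/t^2$.

Step 1 is the compensation rule of [1], applied to each coordinate. Steps 2 and 3 correct its bias.

## IV. Theoretical Analysis

**Notation.** Let $A\ge4$ bound $m$, $d$, $\tau$, $N$, $\sigma/\varepsilon$ and all $1/p_i$, and let every nonzero $\rho_{ij}$ lie in $[\varepsilon/A,A\varepsilon]$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log A$. Put $\Lambda=(C_0\log A)^{C_0}$ for a sufficiently large absolute constant $C_0$. In the lemmas and in the proof of Theorem 1, hidden factors do not depend on $C_0$. We assume $N\ge200$, $d\ge\Lambda$ and $b_i\ge\Lambda$.

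### A. Assumptions

- **Smoothness.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
- **Unbiased Gradient and Bounded Variance.** Each oracle call uses fresh randomness, is unbiased, and has variance at most $\sigma^2$.
- **Pairwise Dissimilarity.** $\|\nabla f_i(x)-\nabla f_j(x)\|\le\rho_{ij}$ for all $x$. Passing to shortest paths, we take $\rho$ to be a pseudometric.

Only the lower bound uses the next condition.

- **No Dominant Group.** No set of diameter at most $\Lambda\varepsilon$ contains more than $3m/4$ clients.

Some such condition is needed. If all clients are identical and $\tau$ is large, one of them can solve the problem alone.

### B. Aggregation Lemma with Sparsification

**Lemma 1.** *Let $H$ and $r$ be as in Algorithm 1. Suppose $\|v_i\|\le H$ and $\|v_i-v_j\|\le\rho_{ij}$. Suppose the errors $\tilde v_i-v_i$ are independent and centered, with second moment at most $s^2$. Then Algorithm 2 takes $\tilde O(r)$ rounds and, ignoring rounding, $\mathbb E\|\hat v-\bar v\|^2=\tilde O(\varepsilon'^2)$.*

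### C. Hiding a Descent Direction

Put $\varepsilon_1=\Lambda\varepsilon$ and $d'=\lfloor d/(2\lceil\log_2A\rceil+1)\rfloor$. The next lemma turns a hidden profile into data that defeat every encoder.

**Lemma 2.** *Assume there is no dominant group, and let $\varepsilon_1\le\delta\le2A^2\varepsilon$. There is an integer $r_0$ with $0\le r_0<R_{\varepsilon_1}(\delta)\le\tilde O(r_0+1)$. There are also nonnegative functions on $\mathbb M$, namely a signal $\vartheta$, a relay $\omega$ and a set of masks $\varphi$, such that the following hold.*

1. *All are $\tilde O(1)$-Lipschitz for $\rho$ and at most $\tilde O(\delta)$. The masks form $\tilde O(1)$ families, with disjoint supports within each family. The support of $\omega$ is disjoint from all the other supports.*
2. *$\bar\omega,\bar\vartheta=\tilde\Omega(\varepsilon_1)$, and $\bar\vartheta\ge32(\sum_\varphi\bar\varphi^2)^{1/2}$.*
3. *Let $Z$ and the $Z_\varphi$ be independent $\mathcal N(0,I_{d'})$. Let client $i$ see $\tau(r_0+1)$ copies of $\vartheta_iZ+\sum_\varphi\varphi_iZ_\varphi$, each with independent $\mathcal N(0,\sigma^2I_{d'})$ noise. Then the packets $\Pi$ delivered in $r_0$ rounds of any deterministic protocol satisfy $I(Z;\Pi\mid\text{arrival pattern})\le d'/16$ nats.*

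We also need a chain whose links are costly to communicate and whose gradients stay small. Write $x=(x^0,\dots,x^{2h})$, with *registers* $x^j\in\mathbb R^{d'}$. Put
$$l_j=2^{\lceil j/2\rceil},\qquad\xi^j=x^j/l_j,\qquad V(x)=\sum_j\|x^j\|^2/(2l_j).$$
A *key* is a unit vector $u$ attached to a register $j$. The point $x$ *hits* it if $\|\xi^j-u\|\le1/2$.

**Lemma 3.** *For $1\le h\le\log_2A$ there is an ordered list of $O(2^h)$ key positions, of which $2^h$ are called leaves. The last position is not a leaf. For any choice of keys there are functions $E^0(x)$ and $E^1(x;z)$, the latter linear in $z=(z_1,\dots,z_{2^h})$, with these properties.*

1. *The gradient and Hessian of $E^0$ have norm $\tilde O(1)$. Those of $E^1$ have norm $\tilde O(\max_k\|z_k\|)$.*
2. *Suppose each $z_k$ is within $1/8$ of the $k$-th leaf. Then $\Psi=V+E^0+E^1$ satisfies $\Psi(0)-\inf\Psi=O(h2^h)$, and $\|\nabla\Psi(x)\|\ge1/8$ unless $x$ hits the last key.*
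3. *Suppose $x$ hits no key after the $k$-th leaf. Then near $x$, $E^1$ equals a fixed function of the keys before that leaf and of $z_1,\dots,z_k$. If $x$ also misses that leaf, then near $x$, $E^0$ equals a fixed function of the keys before it.*

### D. Global Convergence

**Theorem 1.** *For every $\rho$ and all link parameters, PAIRS gives*
$$T^*(\varepsilon)\le\Lambda\,\Phi(\varepsilon/\Lambda).$$
*If there is no dominant group, then also*
$$T^*(\varepsilon)\ge\Phi(\Lambda\varepsilon)/\Lambda.$$

**Remark 1.** The lower bound allows data-dependent masks, sketches, error feedback, acknowledgments and any use of the local steps. None of these improves on PAIRS beyond the factors $\Lambda$.

**Corollary 1.** *Suppose the delivery probabilities are unknown and vary over time, but are at least $p_i$ conditionally on the past. Then $\tilde O(\Phi(\varepsilon/\Lambda)+N/\min_ip_i)$ rounds suffice, and the lower bound of Theorem 1 still holds.*

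Since $\Phi(\varepsilon)\ge N$, the extra term is harmless when the $p_i$ are bounded below by a constant, as in the main experiments of [1].

## V. Case Studies

### A. Clusterable Clients

**Corollary 2.** *Let the clients form $k\ge2$ equal groups, with dissimilarity $0$ inside groups and $\zeta>\Lambda\varepsilon$ between groups. Let all links be identical, with throughput $c$, and put $q=\min\{k,\zeta^2/\varepsilon^2\}$. Then*
$$T^*(\varepsilon)=\tilde\Theta\left(N\Big[1+\frac{\sigma^2}{m\tau\varepsilon^2}+\frac{\sigma}{\varepsilon\sqrt{m\tau c}}+\frac{\sqrt q}{mc}\Big]+\frac q{mc}\right).$$

**Comparison with perfect links.** The first two terms give the optimal rate for perfect links. The third also appears in [3]. When $\sigma^2\ge m\tau\varepsilon^2$, pruning and loss are therefore free exactly when $c\gtrsim m\tau\varepsilon^2/\sigma^2$, up to logarithms. So the goal of [1] is attainable above this threshold and impossible below it.

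### B. Packet Loss versus Pruning

**Corollary 3.**

1. *Take two systems with the same problem parameters. Suppose that within each system all links are identical, and that both have throughput $c$. Then $\Phi_1(\varepsilon)\le\Phi_2(\varepsilon/O(\log m))$, and symmetrically.*
2. *There are pairs of systems with the same problem parameters and the same throughputs $c_i$ for which $T^*=\tilde O(N)$ with short reliable packets, but $T^*=\tilde\Omega(m^{1/5}N)$ with long lossy packets.*

## VI. Conclusion

Formula (2) determines what client similarity is worth over limited and unreliable uplinks. Nearest-client substitution becomes optimal once it is corrected by single and paired measurements. The paired measurements explain why loss can cost more than pruning.

The result has limits. It assumes a known dissimilarity matrix and a reliable, unlimited downlink. Pruning acts on uploaded gradient entries, and local models stay dense. For unknown time-varying links with very small $p_i$, we have not determined the additive term in Corollary 1.

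## Appendix

### A. Preliminaries

The following properties are immediate from (1).

- $Q_C(\theta_+)\le Q_C(\theta)\le\sum_{i\in C}\alpha_i\theta_i^2$.
- The scatters of disjoint subsets of $C$ sum to at most $Q_C(\theta)$.
- The minimum in (1) is monotone, concave and superadditive in $X$. Hence $Q_C$ is monotone and superadditive in $r$.

For $\chi:\mathbb M\to[0,1]$ and any $j\in C$, using the center $\chi_jy$ in (1) gives
$$Q_C(\chi\theta)\le2Q_C(\theta)+2\sum_{i\in C}\alpha_i\theta_i^2(\chi_i-\chi_j)^2.\tag{6}$$

**Splitting.** *Given a probability vector on $\mathbb M$ and $t>0$, either some set of diameter at most $t$ has mass above $3/4$, or two sets of mass at least $1/8$ are more than $t/\Gamma$ apart.*

Choose a partition in which the clients whose $t/\Gamma$-ball is uncut have mass at least $7/8$. Group these clients by cell. Distinct groups are more than $t/\Gamma$ apart. If no group has mass above $3/4$, collect groups in decreasing order of mass until the total reaches $1/8$. That total is at most $3/4$, so the remaining groups have mass at least $1/8$.

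**Cutting.** *Assume there is no dominant group. For nonempty $U$ and $t>0$ there are $1$-Lipschitz functions $\psi,\omega:\mathbb M\to[0,t]$ with disjoint supports, $\operatorname{supp}\psi\subseteq B(U,t)$, and $\bar\psi,\bar\omega=\tilde\Omega(\min\{t\mu(U),\varepsilon_1\})$.*

Take $\psi=(t'-\rho(\cdot,U_1))_+$ and $\omega=(t'-\rho(\cdot,U_2))_+$, with the following choices.

- If $\mu(B(U,t/2))\le15/16$, use $U_1=U$, $U_2=\mathbb M\setminus B(U,t/2)$ and $t'=t/4$.
- Otherwise split $\mu$ at scale $\varepsilon_1$. Let $U_1$ be the first set intersected with $B(U,t/2)$, which has mass at least $1/16$. Let $U_2$ be the second set, and let $t'=\frac12\min\{t,\varepsilon_1/\Gamma\}$.

**Ranges.** For $r\ge A^4$ we have $\alpha_i\ge1$ and $s\le\varepsilon/A\le\varepsilon'$. So every value of $R$ that we use is at most $\lceil A^4\rceil$. For $\delta\ge2A^2\varepsilon$, $R_{\varepsilon_1}(\delta)$ is the least $r$ with $\alpha(\mathbb M)\ge1$. So the supremum defining $\Phi(\varepsilon_1)$ may be restricted to $\delta\le2A^2\varepsilon$.

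### B. Proof of Lemma 1

**Bounding $e$.** We show that $e=\tilde O(\varepsilon')$. Let $\theta$ be feasible for the program defining $e$. Replacing it by $\theta_+$, assume $\theta\ge0$.

Put $\chi^k_i=(1-|\log_2a_i-k|)_+$ for integers $k$. These functions sum to $1$, and $O(\log A)$ of them are nonzero. Since $a$ is $1$-Lipschitz,
$$|\chi_i^k-\chi_j^k|\le3\rho_{ij}/a_i.$$
This is trivial if $\rho_{ij}>a_i/2$, and otherwise follows by differentiating the logarithm.

Fix $k$ with $\chi^k\ne0$. Let $\theta^k=\chi^k\theta$ and $\delta=2^{k-1}$. On the support of $\chi^k$ we have $\delta<a_i<4\delta$, so $\delta<H$. Moreover $\theta^k$ is $4$-Lipschitz, $\theta^k\le4\delta$, and
$$\sum_i\gamma_i(\theta_i^k)^2\le16\max\{\delta,s\}^2.$$
If $\delta\le\varepsilon'$, its mean is at most $4\varepsilon'$. If $\varepsilon'<\delta\le s$, then $\theta^k/4$ is $(\delta,r)$-hidden.

Suppose $\delta>\max\{\varepsilon',s\}$. Then $a_i>\delta$ gives (c) on the support, and $a^+=a$ everywhere. Take a family $\mathcal F$ as in (d), at scale $t$.

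- If $t<\varepsilon/A$, its sets have diameter zero and contribute nothing.
- If $t>\delta/(2\Gamma)$, its total scatter is at most $\sum_i\alpha_i(\theta_i^k)^2\le16\delta^2=\tilde O(t^2)$.
- Otherwise choose a power of two $t'\in[\Gamma t,2\Gamma t]$. Each set of $\mathcal F$ that meets the support lies in a cell of $\mathcal C_{t'}$, and this cell is light by (c). By (6) and $\mathcal E(\theta)\le1$, the total scatter is at most
$$\sum_{C\in\mathcal C_{t'}\text{ light}}\Big(2Q_C(\theta)+18t'^2\sum_{i\in C}\gamma_i\theta_i^2/a_i^2\Big)=\tilde O(t^2).$$

So $\theta^k/\tilde O(1)$ is $(\delta,r)$-hidden. By the choice of $r$, $\theta^k$ has mean $\tilde O(\varepsilon')$ in every case. Summing over $k$ gives $e=\tilde O(\varepsilon')$.

**Delivery probabilities.** If $X_i>0$, a session has room for at least $\max\{1,X_id/(2w)\}$ entries of client $i$. For $\beta\in[0,1]$ and integers $n\ge0$ we have $\min\{1,\beta n\}\ge1-(1-\beta)^n$. Hence
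$$q_i\ge\frac{1-\exp(-\alpha_i)}{2w}\ge\frac{\gamma_i}{4w}.$$
In Step 3, $|J_C|\le\max\{1,2\lambda d/\kappa\}$. Given $X$ and $J_C$, each entry in $J_C$ therefore arrives with probability at least $\min\{1,X_i/\lambda\}$, independently across clients. So the required discarding is possible.

Apply (4) to each coordinate:
$$\bar v=\sum_i\nu_iv_i+\sum_ig_i'v_i+\sum_ig_iv_i+\sum_{t,C}Q_C(\eta,v)/t^2.\tag{7}$$
We bound the root-mean-square error of each term.

**First term.** It is omitted. For each unit vector $u$, the profile $\langle u,v_i\rangle$ obeys (a). So the term has norm at most $e$.

**Second term.** If $a_i=H$, then $\|\hat v_i-v_i\|\le a_i$. Otherwise $\gamma(B(i,a_i))\ge1$ and $a_i\ge s$. A coordinate then lacks a substitute with probability at most $(\varepsilon'/H)^2$. The substituting client is independent of the data and has the same law on every coordinate. Thus in both cases
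$$\mathbb E\|\hat v_i-v_i\|^2\le3a_i^2.$$
By Minkowski's inequality and (5), the error of $\sum_ig_i'\hat v_i$ is at most $\sqrt3e$.

**Third term.** By (5), $\sum_ig_i^2(a_i^+)^2/\gamma_i\le e^2$. Given all $\tilde v_i$ and $\hat v_i$, the vector $\sum_ig_i\hat v_i+Y$ has mean $\sum_ig_i\tilde v_i$. Its expected conditional variance is at most
$$\sum_ig_i^2\,\mathbb E\|\tilde v_i-\hat v_i\|^2/q_i=\tilde O(e^2).$$
Gradient noise adds at most $\sum_ig_i^2s^2\le e^2$.

**Fourth term.** Given $X$ with $X(C)\in(\lambda/2,\lambda]$, a pair $\{i,j\}$ is kept on a given coordinate with probability $X_iX_j/(\kappa\lambda)$. By (1), $\sum_\lambda\mathbb EY_{C,\lambda}$ therefore equals $Q_C(\eta,v)$, apart from the contribution of the event $X(C)>\kappa$.

By Cauchy–Schwarz, that contribution has norm at most
$$t\,Q_C(\eta)^{1/2}\,\mathbb E[X(C);X(C)>\kappa]^{1/2}.$$
For a light cell $\mathbb E\exp X(C)=O(1)$, so the last factor is $O(\exp(-\kappa/4))$. With $w$ a large multiple of $\log A$, the total bias over all $\tilde O(m)$ cells is $O(e)$.

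Given that $\{i,j\}\subseteq S$, the number of other members of $S$ is a sum of independent indicators with total mean at most $1$. So the conditional mean of $|S|^2$ is at most $10$. Applying Cauchy–Schwarz over pairs and summing over coordinates,
$$\mathbb E\|Y_{C,\lambda}\|^2\le20\kappa\,Q_C(\eta)\max_{i,j\in C}\mathbb E\|\tilde v_i-\tilde v_j\|^2\le60\kappa\,t^2Q_C(\eta),$$
where we used $s\le t$. Within a session the cells are disjoint, so their estimators are independent. Each session thus has variance $\tilde O(\mathcal E(\eta))=\tilde O(e^2)$.

There are $\tilde O(1)$ sessions. Minkowski's inequality completes the proof. ∎

### C. Proof of Lemma 2

**An information inequality.** Let $Z$ and $Z_n$, for $n$ in a finite set, be independent $\mathcal N(0,I_{d'})$. Suppose the sources $Z_n+\beta_nZ$ form $K$ families, and each client sees at most one source of each family. Consider a deterministic broadcast protocol with a fixed speaking order and fixed message lengths. Let $B_n$ be the number of bits sent by the clients that see source $n$. Then
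$$I(Z;\Pi)\le K\sum_n\beta_n^2\min\{B_n,d'\}.\tag{8}$$

To prove this, let $P_z(\pi)=\Pr(\Pi=\pi\mid Z=z)$. Differentiating the Gaussian density gives
$$\nabla_z\log P_z(\pi)=\sum_n\beta_n\,\mathbb E[Z_n\mid\Pi=\pi,Z=z].$$
The Gaussian log-Sobolev inequality [22] states that $\operatorname{Ent}(P)\le\frac12\mathbb E[\|\nabla P\|^2/P]$. Summing it over $\pi$ and using Cauchy–Schwarz,
$$I(Z;\Pi)\le\frac K2\sum_{\text{families}}\mathbb E\Big\|\sum_{n\in\text{family}}\beta_n\mathbb E[Z_n\mid\Pi,Z]\Big\|^2.$$

Fix a family, and condition also on all $Z_n$ outside it. By Jensen's inequality this can only increase its term. With these and $Z$ fixed, each event $\{\Pi=\pi\}$ is a product set in the remaining $Z_n$. So they stay independent given $\Pi$, and the cross terms have mean $\mathbb E\langle Z_n,Z_{n'}\rangle=0$.

Each diagonal term $\mathbb E\|\mathbb E[Z_n\mid\Pi]\|^2$ is at most $d'$. It is also at most $2I(Z_n;\Pi)$, because a law with mean $y$ has divergence at least $\|y\|^2/2$ from $\mathcal N(0,I)$. Given all other sources, $\Pi$ is determined by $B_n$ bits, so $I(Z_n;\Pi)\le B_n$. This proves (8).

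**Reduction to a cost.** Let $r=R_{\varepsilon_1}(\delta)-1$ and $r_0=\lfloor r/\Lambda_0\rfloor$, with an integer $\Lambda_0=\tilde O(1)$ chosen below. If $r_0=0$, the transcript is empty. Cutting with $U=\mathbb M$ and $t=\varepsilon_1$ then proves the lemma, with $\vartheta=\psi$ and no masks.

Otherwise fix a $(\delta,r)$-hidden $\theta$ with $\bar\theta>\varepsilon_1$. Let $X'$ be the amounts delivered in $r_0$ rounds. Their means are at most $\alpha_i/\Lambda_0$, and their scatters are at most $Q_C/\Lambda_0$.

The average of client $i$'s noise vectors is $s'Z_i$, where $Z_i$ is standard Gaussian and
$$s'^2=\frac{\sigma^2}{\tau(r_0+1)}\ge\frac{\Lambda_0s^2}2.$$
The deviations from this average are independent of everything else, so we condition on them.

Suppose that for each arrival pattern we can write
$$\vartheta_i=\sum_\varphi\beta_\varphi\varphi_i+\beta_is'\qquad\text{whenever }X_i'>0.\tag{9}$$
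The coefficients may depend on the pattern. Every client that is heard then sees a function of $Z_i+\beta_iZ$ and of those $Z_\varphi+\beta_\varphi Z$ with $\varphi_i>0$. By (8), the information is at most $\tilde O(d)$ times the *cost*
$$\mathbb E\Big[\sum_\varphi\beta_\varphi^2X'(\operatorname{supp}\varphi)+\sum_i\beta_i^2\min\{1,X_i'\}\Big].$$
It suffices to achieve cost $\tilde O(1)/\Lambda_0$ and then choose $\Lambda_0$ large enough. Put $\delta'=\delta/(8\Gamma)$.

**Case 1: $s>\delta'$.** Since $\bar\theta\le\varepsilon_1/2+\int_{\varepsilon_1/2}^\delta\mu\{\theta\ge t\}\,dt$, some level set $U=\{\theta\ge t\}$ has $t\mu(U)=\tilde\Omega(\varepsilon_1)$. Cutting with $(U,t/2)$ gives $\omega$ and a signal $\vartheta=\psi$, and $\vartheta\le\theta$ by (a). Use no masks, and take $\beta_i=\vartheta_i/s'$. By (b), the cost is at most $(8\Gamma s)^2/s'^2=\tilde O(1)/\Lambda_0$.

In the remaining cases $s\le\delta'$, so (c) and (d) hold. Apply Splitting at scale $\delta/2$ to the probability vector proportional to $\theta$. We first build a preliminary signal $\theta'$ and masks with $\alpha(\operatorname{supp}\varphi)<1$.

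**Case 2: a set $U$ of diameter at most $\delta/2$ carries over $3/4$ of $\theta$.** Then $\delta\mu(U)\ge3\varepsilon_1/4$. Cutting with $(U,\delta/2)$ gives $\omega$ and a single mask $\varphi=\psi$. Its support lies in a ball $B(i,\delta)$ with $\theta_i>0$, so (c) applies. Take $\theta'=0$.

**Case 3: sets $U_1,U_2$, more than $4\delta'$ apart, each carry at least $1/8$ of $\theta$.** Take
$$\theta'=(1-\rho(\cdot,U_1)/\delta')_+\,\theta,\qquad\omega=(\delta'-\rho(\cdot,U_2))_+.$$
Both are $\tilde O(1)$-Lipschitz. Both have mean $\tilde\Omega(\varepsilon_1)$, since $\mu(U_2)\ge\varepsilon_1/(8\delta)$. By (6), (b) and (c), $\theta'$ obeys (d) up to a factor $\tilde O(1)$.

Let $t_j=2^j\max\{s,\varepsilon/(2A)\}$ for $0\le j\le J$, where $t_J\in(\delta'/2,\delta']$. For $C\in\mathcal C_{t_j}$ consider the functions $\min\{1,\Gamma\rho(\cdot,\mathbb M\setminus C)/t_j\}$. Their sum lies between $1$ and $O(\log m)$. Dividing by it gives a partition of unity $\psi_C$, with $\psi_C$ supported in $C$ and $\tilde O(1/t_j)$-Lipschitz.

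The masks are
$$t_j\psi_C\psi_{C'}\quad(C\in\mathcal C_{t_j},\ C'\in\mathcal C_{t_{j+1}},\ j<J)\qquad\text{and}\qquad t_J\psi_C\quad(C\in\mathcal C_{t_J}).$$
We retain a mask only if one of its cells meets $\operatorname{supp}\theta'$. Each retained mask is supported within $\delta'$ of one point of $\operatorname{supp}\theta'$. So it avoids $\operatorname{supp}\omega$, and $\alpha(\operatorname{supp}\varphi)<1$ by (c). Grouping masks by scale and by the partitions involved gives $\tilde O(1)$ families.

Let $y_C$ be the $X'$-weighted mean of $\theta'$ on $C$, or $0$ if $X'(C)=0$. Telescoping gives
$$\theta'=\Big(\theta'-\sum_{C\in\mathcal C_{t_0}}y_C\psi_C\Big)+\sum_{j<J}\sum_{C,C'}(y_C-y_{C'})\psi_C\psi_{C'}+\sum_{C\in\mathcal C_{t_J}}y_C\psi_C.$$
Discarded masks have coefficient zero. We read this as a representation (9) of $\theta'$, with the bracket assigned to $\beta_is'$. Each part has cost $\tilde O(1)/\Lambda_0$:

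- *The bracket.* If $t_0>s$, the cells have diameter zero, and the bracket vanishes at every heard client. If $t_0=s$, Jensen's inequality and (d) bound its expected $X'$-weighted square sum by $\tilde O(s^2)/\Lambda_0$.
- *The middle sum.* Use (d) together with
$$(y_C-y_{C'})^2X'(C\cap C')\le2\sum_{i\in C\cap C'}X_i'\big[(\theta_i'-y_C)^2+(\theta_i'-y_{C'})^2\big].$$
Each client lies in $O(\log m)$ cells per scale.
- *The last sum.* Use $y_C^2X'(C)\le\sum_{i\in C}X_i'\theta_i'^2$, then (b), (c) and $t_J=\tilde\Omega(\delta)$.

**Completing Cases 2 and 3.** Let $v=(\sum_\varphi\bar\varphi^2)^{1/2}>0$ and
$$\vartheta=\theta'+\frac{32}v\sum_\varphi\bar\varphi\,\varphi.$$
Then $\bar\vartheta=\overline{\theta'}+32v$, and properties 1 and 2 hold. The squares of the added coefficients sum to $32^2$, and $\mathbb EX'(\operatorname{supp}\varphi)\le1/\Lambda_0$. So the cost remains $\tilde O(1)/\Lambda_0$. ∎

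### D. Proof of Lemma 3

Fix a smooth radial map $S:\mathbb R^{d'}\to\mathbb R^{d'}$ with $S(\xi)=\xi$ for $\|\xi\|\le3$, $\|S\|\le4$, $\|S'\|\le1$ and $\|S''\|=O(1)$. Put $P_z(\xi)=8+\langle z,S(\xi)\rangle$. It lies in $[0,16]$ when $\|z\|\le2$.

For a key $u$, the *gates* $G_u$ and $G_u^+$ are fixed smooth nonincreasing functions of $\|\xi-u\|$. The first falls from $1$ to $0$ on $[1/4,1/3]$, and the second on $[1/3,1/2]$.

**Construction.** A *gadget* is a triple $(E,F,D)$ of functions $E\in[-D,0]$ and $F\in[0,1]$ and a constant $D$. The empty gadget is $(0,1,0)$. A leaf with key $u$ and vector $z$ is $(-P_z(\xi^0),G_u(\xi^0),16)$.

To *join* $(E',F',D')$ and $(E'',F'',D'')$ by a key $u$ on a higher register $j$, put $G=G_u(\xi^j)$ and $M=1-(1-G_u^+(\xi^j))(1-F')$. The result is
$$E=(1-G)E'+G(E''-D')-Ml_jP_u(\xi^j),\qquad F=GF'',\qquad D=D'+D''+16l_j.$$
Its keys are ordered as those of the first gadget, then $u$, then those of the second.

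Level $0$ is a leaf. For level $k$, join two level-$(k-1)$ gadgets on register $2k-1$, and then join the result with the empty gadget on register $2k$. The two copies share registers but have their own keys. At level $h$, let $E^0$ be $E$ at $z=0$, and let $E^1=E-E^0$.

**Property 1.** Assume $\|z_k\|\le2$ for all $k$. At level $k$, $D=O((k+1)2^k)$. In a join at this level, $F'$ is a product of at most two gates, on registers of scale at least $2^{k-1}$. So $G$ and $M$ have gradient $O(2^{-k})$ and Hessian $O(4^{-k})$.

The two sub-gadgets enter through a convex combination. A join therefore adds $O(k)$ to the gradient bound and $O(k^22^{-k})$ to the Hessian bound. The totals are $O(h^2)$ and $O(1)$. Linearity gives the claim for $E^1$ and arbitrary $z$.

**Property 2.** The gap is at most $D$. Next, if $\|z-u\|\le1/8$, $\|\xi-u\|\ge1/4$ and $y\ge0$, then
$$\|\xi-S'(\xi)^\top z-y\nabla G_u(\xi)\|\ge1/8.\tag{10}$$
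For $\|\xi\|\le3$, project on $\xi-u$ and note that $-\nabla G_u$ is a nonnegative multiple of it. For $\|\xi\|>3$, the gate is constant and the norm is at least $3-9/8$.

We prove the following by induction. For every $\lambda\ge0$, at any point with $F<1$, the gradient of $V+E-\lambda F$ in some register of the gadget has norm at least $1/8$. For a leaf this is (10), and for the empty gadget it is vacuous. For a join there are three cases.

- If $G<1$ and $M=1$, then $M$ is at its maximum and $\nabla M=0$. Apply (10) in register $j$, with $z=u$ and $y=(E'+D'-E''+\lambda F'')/l_j\ge0$.
- If $M<1$, then $G=0$ and $F'<1$. In the lower registers the function is $V+E'-\lambda'F'$ plus a constant, where $\lambda'=(1-G_u^+)l_jP_u\ge0$. Use induction.
- If $G=1$, then $G_u^+=1$ and $F''<1$. In the lower registers the function is $V+E''-\lambda F''$ plus a constant. Use induction.

At level $h$, $F$ is the gate of the last key. Taking $\lambda=0$ gives property 2.

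**Property 3.** Near a point that misses a key, both its gates vanish and may be replaced by zero in the formulas.

The function $E^1$ involves no leaf gate. A vector $z_{k'}$ with $k'>k$ is multiplied by the gate of the join that separates leaves $k$ and $k'$. That key comes after leaf $k$.

In $E^0$, a non-leaf key whose gates vanish enters only through $F'P_u$. The factor $F'$ contains the gate of the preceding key. So when leaf $k$ and all later keys are missed, none of them appears. ∎

### E. Proof of Theorem 1

**Upper bound.** Smoothness and pairwise dissimilarity give the hypotheses of Lemma 1 at every step, conditionally on the past. Each $\hat g_k$ telescopes into $O(\log n)$ estimates. Hence
$$\mathbb E\|\hat g_k-\nabla f(x_k)\|=\tilde O(\varepsilon')\le\varepsilon/24.$$
By smoothness,
$$f(x_{k+1})\le f(x_k)-\frac\varepsilon{12L}\Big(\|\nabla f(x_k)\|-2\|\hat g_k-\nabla f(x_k)\|-\frac\varepsilon{24}\Big).$$
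Summing gives $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon/6$. So the output fails with probability at most $1/6$.

Algorithm 2 is linear in the uploaded entries, and by (5) its coefficients are at most $A^{O(1)}$. By Chebyshev's inequality, all entries of the run are at most $A^{O(1)}\varepsilon$ with probability at least $5/6$. So $w=O(\log A)$ bits avoid overflow on that event and add at most $\varepsilon'$ to each estimate's error. The bounds above absorb this.

By (2), a step with $H=2^j\varepsilon$ has $r\le\Phi(\varepsilon')H\varepsilon'/(L\Delta)$. There are at most $n/2^j$ such steps, so together they take $\tilde O(\Phi(\varepsilon'))$ rounds. There are $O(\log A)$ values of $j$, and step $0$ has $r\le\Phi(\varepsilon')$. This proves the upper bound.

**Lower bound: the instance.** Fix $\delta\in[\varepsilon_1,2A^2\varepsilon]$ and apply Lemma 2. It suffices to show that
$$T^*(\varepsilon)=\tilde\Omega\big((1+L\Delta/(\delta\varepsilon))(r_0+1)\big).\tag{11}$$
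Let $h$ be the largest integer with $h2^h\le c_0L\Delta/(\delta\varepsilon)$, for a small absolute constant $c_0$. Suppose first that $h\ge1$.

Draw the non-leaf keys independently and uniformly. For each leaf $k$ draw fresh $Z$ and $Z_\varphi$, use $Z/\|Z\|$ as its key, and put
$$z_{i,k}=\frac{\vartheta_iZ+\sum_\varphi\varphi_iZ_\varphi}{\bar\vartheta\sqrt{d'}}.$$
Ignoring unused coordinates, define
$$f_i(x)=\frac{16\varepsilon\delta}L\Big[V+\frac{\omega_i}{\bar\omega}E^0+E^1(\cdot\,;z_i)\Big](Lx/\delta).$$

Call $i$ a *relay* if $\omega_i>0$. Relays have $z_i=0$ and receive exact gradients. Any other client receives the gradient with each $z_{i,k}$ perturbed by $\sigma/(\bar\vartheta\sqrt{d'})$ times a standard Gaussian, independently across calls and leaves. This oracle is unbiased. Its variance is $\tilde O(\varepsilon^2\sigma^2/\varepsilon_1^2)\le\sigma^2$.

By Gaussian norm concentration and Lemma 2, the following hold for all $i,j,k$ with probability at least $0.99$:

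- $\|z_{i,k}\|=\tilde O(\delta/\varepsilon_1)$;
- $\|z_{i,k}-z_{j,k}\|=\tilde O(\rho_{ij}/\varepsilon_1)$;
- the average of $z_{i,k}$ over $i$ is within $1/8$ of leaf $k$.

On this event, Lemma 3 and $\varepsilon_1=\Lambda\varepsilon$ show that the instance meets the assumptions. They also show that $\|\nabla f(x)\|\ge2\varepsilon$ unless $Lx/\delta$ hits the last key. Below, hits refer to these rescaled points. A fixed point hits a uniform key with probability at most $\exp(-3d'/8)$, by the spherical cap bound.

**Lower bound: the phases.** Consider an algorithm with $T\le2^h(r_0+1)/3$ rounds. Order the queries within each round, and treat the output as a final query by the server.

Define an idealized run with one phase per leaf. In phase $k$, queries are answered from the fixed functions of Lemma 3(3). The phase ends when a relay's query hits leaf $k$, and that query is passed to the next phase.

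A query issued in phase $k$ is independent of all keys after leaf $k$. There are $A^{O(1)}$ queries and keys. So with probability at least $0.99$, no query hits such a key. On this event the idealized and real runs agree until the last phase ends, since non-relays do not see $E^0$. Moreover, the output can then hit the last key only if every phase has ended.

Call a phase *short* if it ends after at most $r_0$ upload steps. Condition on the history before phase $k$, the algorithm's random bits, the earlier keys, and all oracle noise attached to earlier leaves. Continue the phase for $r_0$ upload steps, ignoring hits. This is a protocol of the kind in Lemma 2(3).

Relays have no private information about the current $Z$. Their $A^{O(1)}$ queries before the following upload step are therefore functions of $\Pi$ and the arrival pattern. If $Z$ were independent of $\Pi$, they would hit the leaf with probability at most $\exp(-d'/4)$. Data processing for this event gives
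$$\Pr(\text{phase }k\text{ is short})\le\frac{d'/16+\ln2}{d'/4}\le\frac13.\tag{12}$$

To finish all phases in $T$ rounds, at least two thirds of them must be short. By Markov's inequality this has probability at most $1/2$. So the output hits the last key with probability at most $0.51$. A correct algorithm would do so with probability at least $0.99\cdot\frac23$. This proves (11) when $h\ge1$.

If $h=0$, then $L\Delta/(\delta\varepsilon)=O(1)$. Use a single leaf and
$$f_i(x)=\tfrac L2\|x\|^2-16\varepsilon\langle z_{i,1},x\rangle,$$
with the same oracle noise. On the concentration event the gap is at most $162\varepsilon^2/L\le\Delta$. An $\varepsilon$-stationary point $x$ then has $Lx/(16\varepsilon)$ within $1/2$ of the key. By the argument for (12), $r_0$ rounds achieve this with probability at most $1/3$. So $T^*(\varepsilon)\ge r_0+1$. ∎

### F. Proofs of the Corollaries

**Corollary 1.** Lengthen each session to $O(r+\log A/\min_ip_i)$ rounds. By a Chernoff bound, with high probability every client delivers $\lceil rp_i\rceil$ packets in every session. Keep exactly that many.

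Lemma 1 and its proof then apply with the constants $X_i=\alpha_i$. By concavity, this replacement can only increase the scatter, so the same $r$ suffices. Summing over the $O(N)$ steps gives the upper bound. The lower bound holds because constant probabilities are allowed. ∎

**Corollary 2.** Put $r_\sigma=\max\{\sigma^2/(m\tau\varepsilon^2),\ \sigma/(\varepsilon\sqrt{m\tau c})\}$. By (b), a hidden profile has
$$\bar\theta\le\frac{\max\{\delta,s\}}{\sqrt{m\min\{1,rc\}}}.$$
If $\delta>s$, then (c) forces $\theta=0$ when $rmc\ge k$. It also does so when $\delta\ge\zeta$ and $rmc\ge1$. Hence
$$R_\varepsilon(\delta)=O\big(1+r_\sigma+\min\{\delta^2/\varepsilon^2,q\}/(mc)\big).$$

Conversely, the constant profile $2\varepsilon$ obeys (a) and (d). It is hidden in each of these cases:

- $\delta=2\varepsilon$ and $rmc<1$;
- $\delta=2\varepsilon$ and $1/(mc)\le r\le r_\sigma/4$;
- $q\ge16$, $\delta=\varepsilon\sqrt q/2$ and $r\le q/(16mc)$.

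So $\Phi(\varepsilon)$ has the stated order. That expression changes by a polylogarithmic factor when $\varepsilon$ is scaled by $\Lambda^{\pm1}$. There is no dominant group, so Theorem 1 applies. ∎

**Corollary 3(1).** For $\delta\le s$, being hidden depends on the links only through $c$. Let $\delta>s$, and let $\theta\ne0$ be hidden in the first system, with support $U_0$. By (b) and (c),
$$\bar\theta\le\delta\min\{\mu(U_0),\sqrt{\mu(U_0)/(rmc)}\}.$$

Put $t=\delta/(2\lceil\log_2m\rceil+2)$. For some $j\le\lceil\log_2m\rceil$, the set $U=B(U_0,jt)$ satisfies $|B(U,t)|\le2|U|$. Let
$$\lambda=\min\{1,(2rc|U|)^{-1/2}\},\qquad\theta'=\lambda\,(t-\rho(\cdot,U))_+.$$
Then $\theta'$ obeys (a), (b) and (c) at scale $\delta/2$.

It also obeys (d) in either system. Indeed, centering at $\min_C\theta'$ bounds $Q_C(\theta')$ by $\lambda^2\operatorname{diam}(C)^2\,\alpha(C\cap\operatorname{supp}\theta')$, and $\lambda^2\alpha(\operatorname{supp}\theta')\le1$. Finally, the mean of $\theta'$ is at least $\lambda t\mu(U)\ge\bar\theta/O(\log m)$. The claim follows from (2). ∎

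**Corollary 3(2).** Let $K$ be a large integer. Take $A=K^6$, $\sigma=0$, $\tau=1$, $d=\lceil\Lambda\rceil K^5$ and $K\le N\le A$.

There are $K^5$ pairs of clients, at distance $4\varepsilon_1$ within a pair and $8K\varepsilon_1$ otherwise. Each pair has a fast client with $c_i=K^{-4}$ and a slow client with $c_i=K^{-5}$. There is no dominant group.

*Short reliable packets: $p_i=1$ and $b_i=c_id$.* Let $\theta$ be $(\delta,r)$-hidden.

- If $\delta\ge8K\varepsilon_1$, then (c) gives $\theta=0$.
- If $\delta<4\varepsilon_1$, then (b) and (c) give $\bar\theta\le\delta/\sqrt r$.
- Otherwise (b) and (c) bound the mean over fast clients by $\delta/\sqrt{Kr}$. Condition (d) on the pairs bounds the mean difference within a pair by $4\varepsilon_1\sqrt{2/r}$.

Hence $R_{\varepsilon'}(\delta)=\tilde O(1+\min\{\delta/\varepsilon,K\}^2/K)$, and $\Phi(\varepsilon')=\tilde O(N)$.

*Long lossy packets: $b_i=d$ and $p_i=c_i$.* Let $\theta$ be $4\varepsilon_1$ on slow clients and $0$ on fast clients. Take $\delta=4K\varepsilon_1$ and $r=K^2$. The values of $\alpha_i$ are then $K^{-3}$ and $K^{-2}$, and (a), (b) and (c) hold.

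The $X_i$ are integers, so by (1) each pair has scatter at most $16\varepsilon_1^2K^{-5}$. This gives (d). Since $\bar\theta=2\varepsilon_1$, we get $R_{\varepsilon_1}(\delta)>K^2$ and $\Phi(\varepsilon_1)=\tilde\Omega(KN)$. Theorem 1 with $m=2K^5$ completes the proof. ∎
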